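# Simultaneous Capture by Symmetric Consensus Is a Single-File Tail Chase for Generic Open-Loop Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which directions the defenders arrive in a simultaneous capture. Planar defenders, some of them blind to the intruder, run the normalized consensus protocol of Maity and Pourghorban on a connected symmetric graph. The intruder follows a piecewise smooth open-loop path, at a speed bounded away from zero and from that of the slowest defender. We show that every capture has a limiting shape, and that encircling shapes exist but are exceptional. For arbitrary defender speeds and any initial configuration, a suitable arbitrarily small random perturbation of the intruder's velocity ensures that, almost surely, any capture is a single-file chase from directly behind. Eventual capture then has probability one if all defenders are faster than the intruder, and probability zero if one is slower. For an unperturbed path and faster defenders with equal or balanced speeds, more holds for almost every initial configuration: nobody touches the intruder early, the team becomes exactly collinear before capture, and its rearmost member performs classical pure pursuit.

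## I. Introduction

Many interception tasks require several defenders to reach an intruder at the same instant [2]. The directions of arrival often matter too, and guidance laws have been designed specifically to surround the opponent [3], [4].

Maity and Pourghorban [1] proposed a consensus protocol for simultaneous capture by speed-limited defenders, only some of which sense the intruder. They obtained a sufficient condition for capture and a bound on the capture time, and left necessary conditions open. Related discontinuous protocols are analyzed in [5]–[7]. These works establish that the agents eventually coincide, but not how they come together. The latter question has been studied for cyclic pursuit, where Richardson [8] showed that, for random initial positions, almost surely no agent catches its prey before the whole group collapses.

In this letter, we determine the generic terminal geometry of the protocol in [1]. We keep its assumptions on the network and consider open-loop intruders whose speed stays away from zero and from the slowest defender's speed. If the intruder's velocity is slightly random, then almost surely the defenders can only arrive in single file from behind (Theorem 1). This gives a zero–one law for eventual capture (Corollary 1). If the path is fixed and the defenders are faster, with equal or balanced speeds, then for almost every initial configuration the file forms exactly, strictly before capture (Theorem 2).

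The closed loop is a forced gradient flow of a one-homogeneous convex function. For unforced flows of this type, rescaled limits at extinction are known to be nonlinear eigenvectors [9], [10]. We obtain a unique limit by the Łojasiewicz method [14], [15]. The main difficulty is to decide which limits occur generically. Known saddle-avoidance theorems [11]–[13] rely on smooth dynamics, or on noise that excites the unstable directions. Here sliding motion collapses open sets of states onto lower-dimensional sets, and the intruder supplies only a two-dimensional input to a $2N$-dimensional system. We use instead two exact identities for pairs of trajectories.

We are not aware of an earlier description of the approach geometry for this protocol.

## II. Problem Formulation

There are $N$ defenders at $x_1,\dots,x_N\in\mathbb R^2$, with speeds $v_i>0$, and an intruder at $x_{N+1}$, with velocity $u(t)$. The communication weights are $w_{ij}\ge0$. We set $b_i=1$ if defender $i$ senses the intruder and $b_i=0$ otherwise. As in [1], let
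$$W_{ij}=-w_{ij}\quad(i\ne j),\qquad W_{ii}=\sum_{j\neq i}w_{ij}+b_i ,$$
so that $W\mathbf 1=b$. Put $m=\sum_i b_i$ and $v_{\min}=\min_{i\le N}v_i$.

Matrices act blockwise on tuples of planar vectors. Let $\xi_i=x_i-x_{N+1}$ and $y=W\xi$. The protocol of [1], understood in the sense of Filippov, is
$$\dot\xi_i=-a_i-u,\qquad \begin{cases}a_i=v_ie_i,\quad e_i=y_i/|y_i|,& y_i\ne0,\\ |a_i|\le v_i,& y_i=0.\end{cases}\tag{1}$$
We call defender $i$ *free* when $y_i\ne0$ and *locked* when $y_i=0$. A locked defender sits at the weighted mean of the agents it listens to.

The following assumptions hold throughout.

**Assumption 1.** The communication graph is symmetric and connected, and $m\ge1$.

**Assumption 2.** The input $u$ is a right-continuous function of time, piecewise Lipschitz with finitely many pieces on each bounded interval. Moreover, $0<\underline\nu\le|u(t)|\le\bar\nu$ and $v_{\min}\notin[\underline\nu,\bar\nu]$.

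An intruder heading straight for the target at a constant positive speed other than $v_{\min}$ is an example. We let the motion continue for all $t\ge0$. If the game stops at a breach, our conclusions on geometry apply to the captures that precede it.

We take $\xi(0)\ne0$. The *capture time* $t^*\in(0,\infty]$ is the first zero of $\xi$. When it is finite, write $s=t^*-t$ and $u_*=\lim_{t\uparrow t^*}u(t)$. We use two notions of single file.

- A capture is a *single-file tail chase* if there are $\rho_i>0$ such that
$$\lim_{t\uparrow t^*}\frac{\xi_i(t)}{t^*-t}=-\rho_i\frac{u_*}{|u_*|},\qquad i=1,\dots,N.\tag{2}$$
All defenders then eventually lie in any prescribed cone around the ray behind the intruder.

- Let $G=W^{-1}$. A capture *ends in an exact file* if, for some defender $k$ and on some interval $[t_0,t^*)$,
$$\xi_j=\frac{G_{jk}}{G_{kk}}\,\xi_k\ \ \text{for all }j,\qquad \dot x_k=-v_k\frac{\xi_k}{|\xi_k|}.\tag{3}$$
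The ratios lie in $(0,1]$ by Lemma 1 below. Thus defender $k$ is in pure pursuit, and the others ride on its line of sight.

## III. Solution Approach: A Terminal Shape Problem

We first show that every capture is asymptotically self-similar. We then compare two captures of nearly the same shape.

We use the inner product $\langle\xi,\zeta\rangle=\sum_i(W\xi)_i\cdot\zeta_i$, with norm $\|\cdot\|$. For two solutions $\xi,\tilde\xi$ with inputs $u,\tilde u$, and times $t_0\le t_1$, put
$$\zeta=\tilde\xi-\xi,\qquad h=\int_{t_0}^{t_1}(\tilde u-u)\,dt,\qquad D=\|\zeta(t_0)\|+\int_{t_0}^{t_1}|\tilde u-u|\,dt .$$

### A. Basic Properties of the Protocol

The first lemma collects standard facts. Item 3 is the usual sliding-mode estimate, as in [6], and item 4 is Kron reduction [17].

**Lemma 1.**

1. System (1) has a unique solution, and $\|\zeta(t)\|\le\|\zeta(t_0)\|+\sqrt m\int_{t_0}^t|\tilde u-u|$ for $t\ge t_0$.
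2. If $|y_i|,|\tilde y_i|\ge K(t_1-t_0)>0$ on $[t_0,t_1]$, then $|\zeta_i(t_1)-\zeta_i(t_0)+h|\le CD/K$, where $C$ depends only on $W$ and the speeds.
3. If $v_{\min}>\bar\nu$, then $\frac d{dt}\|\xi\|\le-(v_{\min}-\bar\nu)\sqrt{\lambda_{\min}(W)}$ until capture. Hence $t^*<\infty$.
4. All entries of $G$ are positive, and $G_{jk}\le G_{kk}$. For a nonempty set $S$ of defenders, let $M_S=(G_{SS})^{-1}$. Then $M_S-\operatorname{diag}(M_S\mathbf 1)$ is the Laplacian of a connected weighted graph on $S$. If $y=W\xi$ vanishes outside $S$, then
$$y_S=M_S\xi_S,\qquad \xi=G_{\cdot S}M_S\xi_S .$$

*Proof.* See Appendix A. ∎

By item 4, (3) holds whenever $k$ is the only free defender.

### B. The Shape of a Capture

**Lemma 2.** If $t^*<\infty$, then the curve $\xi(t)/s$ has finite length near $t^*$ and converges to some $p\ne0$. Moreover, $a_i(t)\to p_i-u_*$ as $t\uparrow t^*$ outside a null set of times. In particular, $|p_i-u_*|\le v_i$.

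*Proof.* See Appendix B. ∎

Call defender $i$ *steady* if it is free on some interval $[t_0,t^*)$ and $\int_{t_0}^{t^*}|\dot e_i|<\infty$. Let $S$ be the set of steady defenders. We call $\sigma=(S,p,u_*)$ the *terminal datum* of the capture.

Put $q=Wp\neq0$. By Lemma 2, every $i$ with $q_i\ne0$ is steady, so $S$ is nonempty. For $i\in S$, let $c_i=\lim e_i$. Then
$$p_i=v_ic_i+u_*,\qquad q_i=|q_i|c_i,\qquad \kappa_i:=c_i\cdot p_i=v_i+c_i\cdot u_* .\tag{4}$$

The datum is *aligned* if all $i\in S$ have the same speed $v$ and the same direction $c$. We then write $\kappa$ for the common value of $\kappa_i$. Since $p=Gq$, every $p_j$ is a positive multiple of $c$. Hence $\kappa>0$, and (4) leaves two cases:

- $c=-u_*/|u_*|$, which gives (2);
- $c=u_*/|u_*|$, which we call *head-on*.

For an aligned datum, put $\alpha=G_{\cdot S}M_S\mathbf 1$. Lemma 1(4) gives
$$p_j=\alpha_j\kappa c,\qquad p_j-u_*=\big(\alpha_jv-(1-\alpha_j)\,c\cdot u_*\big)c.\tag{5}$$
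The datum is *resonant* if $|p_j-u_*|=v_j$ for some $j$ with $\alpha_j\ne1$. By (5), this forces $|u_*|$ into a finite set $\mathcal R$ determined by $W$ and the defenders' speeds.

**Lemma 3.** If the terminal datum is aligned and not resonant, then all defenders outside $S$ are locked on some interval $[t_0,t^*]$ with $t_0<t^*$.

*Proof.* See Appendix C. ∎

### C. Comparing Two Captures

Fix a terminal datum $\sigma=(S,p,u_*)$. Consider any solution, with its own input and its own finite capture time $t^*>t_0$. We say that it *$\delta$-follows $\sigma$ from $t_0$* if, throughout $[t_0,t^*)$, every $i\in S$ is free and
$$\|\xi/s-p\|\le\delta,\qquad|u-u_*|\le\delta,\qquad|e_i-c_i|\le\delta,\qquad\int_{t_0}^{t^*}|\dot e_i|\le\delta .$$
In this setting, the constants $C$, the $O(\cdot)$ terms and the meaning of "small $\delta$" depend only on $W$, the speeds and $\sigma$.

The next lemma says that the displacement of a steady defender along its own heading is almost conserved. A single shift of the capture time must therefore account for all these displacements at once.

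**Lemma 4.** Let two solutions $\delta$-follow $\sigma$ from $t_0$, with $\delta$ small. Suppose that their inputs agree after a time $t_1$ with $t_0\le t_1<\min(t^*,\tilde t^*)$. Then
$$\big|c_i\cdot(\zeta_i(t_0)-h)-\kappa_i(\tilde t^*-t^*)\big|\le C\delta D,\qquad i\in S.$$

*Proof.* By symmetry, assume $\Delta=\tilde t^*-t^*\ge0$. Lemma 1(1) gives $\|\zeta\|\le CD$ on $[t_0,t^*]$. Also
$$\zeta(t^*)=\tilde\xi(t^*)=\Delta\,(p+O(\delta)).$$
Since $p\ne0$, it follows that $\Delta\le CD$.

The vector $f_i=(e_i+\tilde e_i)/2$ is orthogonal to $\tilde e_i-e_i$. Hence (1) gives
$$\frac d{dt}(f_i\cdot\zeta_i)=\dot f_i\cdot\zeta_i-f_i\cdot(\tilde u-u).$$
Integrate over $[t_0,t^*)$, using $|f_i-c_i|\le\delta$ and $\int|\dot f_i|\le\delta$. ∎

Head-on captures require a second estimate, transverse to the heading.

**Lemma 5.** Let $\sigma$ be aligned and head-on, and let $\delta$ be small. Let two solutions $\delta$-follow $\sigma$ from $t_1$, with the same input after $t_1$ and the same capture time. Suppose that in both solutions all defenders outside $S$ are locked on $[t_1,t^*]$. If $h_0\in\mathbb R^2$ satisfies $|\zeta_i(t_1)-h_0|\le\delta|h_0|$ for all $i\in S$, then $h_0=0$.

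*Proof.* See Appendix D. ∎

We apply these lemmas through a *covering principle*. Let $\Sigma$ be a set of terminal data, and assign a number $\delta(\sigma)>0$ to each member. Any capture whose datum has the same set $S$ as $\sigma$, and is close enough to $\sigma$, will $\delta(\sigma)$-follow $\sigma$ from every sufficiently late time. By the Lindelöf property, countably many $\sigma\in\Sigma$ account in this way for all captures with data in $\Sigma$.

The sets to which we apply Fubini's theorem are Borel. Indeed, solutions depend continuously on the data by Lemma 1(1), and the defining conditions can be tested at rational times.

## IV. Capture Analysis

Call a random input $u$ *diffuse* if its sample paths satisfy Assumption 2 and, for each interval $I=(t_0,t_1)\subset(0,\infty)$ with rational endpoints,
$$u=u^I+\chi_IU_I .$$
Here $\chi_I$ is a deterministic Lipschitz function with integral one, positive on $I$ and zero elsewhere. The random vector $U_I\in\mathbb R^2$ has a density and is independent of the random function $u^I$.

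Any input $u_0$ satisfying Assumption 2 has arbitrarily small diffuse perturbations. Enumerate the rational intervals, choose smooth bumps, and set
$$u=u_0+\sum_n\varepsilon_n\chi_{I_n}V_n,$$
where the $V_n$ are independent and uniform on the unit disc. Choose $\varepsilon_n>0$ so that $\sum_n\varepsilon_n\|\chi_{I_n}\|_{C^1}$ is small, and enlarge $[\underline\nu,\bar\nu]$ slightly.

**Theorem 1.** *Under Assumptions 1 and 2, let $u$ be diffuse and fix any $\xi(0)\ne0$. Almost surely, either $t^*=\infty$ or the capture is a single-file tail chase. If the defenders' speeds are pairwise distinct, then almost surely any capture also ends in an exact file.*

*Proof.* Fix a datum $\sigma$, a small $\delta$ and a rational interval $I=(t_0,t_1)$. Condition on $u^I$. The solution is then a function of $U=U_I$, and its value at $t_0$ does not depend on $U$.

Let $B$ be the set of $U$ for which the solution $\delta$-follows $\sigma$ from $t_0$ and has $t^*>t_1$. For $U,\tilde U\in B$, Lemma 4 reads
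$$\big|c_i\cdot(\tilde U-U)+\kappa_i(\tilde t^*-t^*)\big|\le C\delta|\tilde U-U|,\qquad i\in S.\tag{6}$$
By the covering principle and Fubini's theorem, it suffices to show that each unwanted type of capture corresponds to a Lebesgue null subset of $B$.

*Step 1: the datum is almost surely aligned.* Suppose that $(c_i\cdot n)_{i\in S}$ is a multiple of $(\kappa_i)_{i\in S}$ for every $n\in\mathbb R^2$. Then $c_i=\kappa_in_0$ for a fixed vector $n_0$, so all $|\kappa_i|$ are equal. By (4), $v_i=\kappa_i(1-n_0\cdot u_*)$. Since the speeds are positive, all $\kappa_i$ have the same sign. Thus $\sigma$ is aligned.

Consequently, if $\sigma$ is not aligned, there is a unit vector $n$ for which $(c_i\cdot n)_{i\in S}$ has positive distance from the span of $(\kappa_i)_{i\in S}$. For small $\delta$, (6) shows that each line parallel to $n$ meets $B$ at most once. Hence $B$ is null.

*Step 2: it is almost surely not resonant.* Let $\sigma$ be aligned. By (6), the map $U\mapsto t^*$ is bi-Lipschitz on $B\cap\ell$ for each line $\ell$ parallel to $c$.

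For each fixed $t>0$, the vector $u(t)$ has a density. By Fubini's theorem, the set
$$\Theta=\{t>t_1:\ |u(t^-)|\in\mathcal R\}$$
is therefore almost surely null. It depends only on $u^I$. A resonant capture in $B$ has $t^*\in\Theta$. Such captures form a null subset of each $B\cap\ell$, and hence of $B$.

*Step 3: it is almost surely not head-on.* Let $\sigma$ be aligned and head-on. Put $K=C/\delta$, with $C$ from Lemma 1(2). Let $B'\subseteq B$ consist of those $U$ for which

- all defenders outside $S$ are locked on $[t_1,t^*]$, and
- $|y_i|\ge K(t_1-t_0)$ on $[t_0,t_1]$ for all $i\in S$.

By Lemma 3, every nonresonant head-on capture belongs to one of these sets: choose $t_0$ late, and then $t_1$ close to $t_0$.

For $U,\tilde U\in B'$, Lemma 1(2) gives
$$|\zeta_i(t_1)+\tilde U-U|\le\delta|\tilde U-U|,\qquad i\in S.$$
By Lemma 5, the map $U\mapsto t^*$ is injective on $B'$. As $\ell$ ranges over the lines parallel to $c$, the images $t^*(B'\cap\ell)$ are therefore pairwise disjoint measurable subsets of $\mathbb R$. Only countably many of them can have positive measure. Since $t^*$ is bi-Lipschitz on each slice, all other slices $B'\cap\ell$ are null. Thus $B'$ is null.

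Almost surely, then, any capture is aligned, nonresonant and not head-on, which gives (2). If the speeds are distinct, alignment forces $|S|=1$, and Lemma 3 gives (3). ∎

We next remove the randomness from the intruder. Write $\mathbf v=(v_1,\dots,v_N)^{\mathsf T}$. Call the speeds *balanced* if
$$W\mathbf v\ge\nu' b\quad\text{componentwise, for some }\nu'>\bar\nu.\tag{7}$$
This says that no defender is slower than the weighted mean speed of the agents it listens to, with the intruder counted at speed $\nu'$. Equal speeds greater than $\bar\nu$ are balanced on every network.

**Theorem 2.** *Under Assumptions 1 and 2, fix $u$ and suppose that the speeds are balanced. Then $t^*<\infty$. For Lebesgue almost every $\xi(0)\in\mathbb R^{2N}$:*

1. *the capture ends in an exact file;*
2. *it is a single-file tail chase;*
3. *$\xi_i(t)\ne0$ for all $i$ and all $t<t^*$.*

*Proof.* Multiplying (7) by $G$ gives $v_{\min}\ge\nu'$, so $t^*<\infty$. While $i$ is free,
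$$\frac d{dt}|y_i|=-e_i\cdot\big((Wa)_i+b_iu\big)\le-(W\mathbf v)_i+b_i\bar\nu\le0 .$$
Thus every $|y_i|$ is nonincreasing, and the set $F(t)$ of free defenders can only shrink. By Lemma 1(4), the coordinates $\xi_{F(t)}(t)$ determine the whole state.

*Step 1: null sets pull back to null sets.* Let $t$ be rational, let $F$ be nonempty, and let $E\subset(\mathbb R^2)^F$ be a Borel null set. We claim that
$$\{\xi(0):\ F(t)=F,\ \xi_F(t)\in E\}\quad\text{is null.}\tag{8}$$

Fix a large $K$. Each solution in this set admits a rational partition $0=t_0<\dots<t_r=t$ such that
$$|y_i(t_{l+1})|\ge K(t_{l+1}-t_l)\quad\text{for all } i\in F(t_{l+1}).\tag{9}$$
To construct it, put $\mu(t')=\min_{i\in F(t')}|y_i(t')|$. Step backward from $t'$ by a rational amount between $\mu(t')/(2K)$ and $\mu(t')/K$, stopping at zero. Going backward, the free set changes at most $N$ times, and otherwise $\mu$ does not decrease. The construction therefore terminates.

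There are countably many choices of the partition and of the sets $F(t_l)$, so fix one. By monotonicity, the bound in (9) holds throughout $[t_l,t_{l+1}]$. At time $t_l$, freeze the coordinates indexed by $F(t_l)\setminus F(t_{l+1})$.

On the states that satisfy our conditions, Lemma 1(2) shows that the map
$$\xi_{F(t_{l+1})}(t_l)\longmapsto\xi_{F(t_{l+1})}(t_{l+1})$$
differs from the identity by a $\tfrac12$-Lipschitz map, provided $K$ is large. Its inverse is Lipschitz. By Fubini's theorem, each step therefore pulls null sets back to null sets. Since all defenders are initially free for almost every $\xi(0)$, (8) follows.

*Step 2: only one defender is steady.* Let $\sigma$ have two steady defenders $i\ne j$. Note that $\kappa_j\ge v_j-\bar\nu>0$. Fix a rational $t_0$ and a set $F\supseteq S$. Let $E$ be the set of values $\xi_F(t_0)$, with free set $F$, from which the solution $\delta$-follows $\sigma$.

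Suppose that two points of $E$ differ only by $\varepsilon c_i$ in coordinate $i$. Then $D\le C|\varepsilon|$. Lemma 4 for $j$ gives $|\tilde t^*-t^*|\le C\delta|\varepsilon|$. Lemma 4 for $i$ then gives $|\varepsilon|\le C\delta|\varepsilon|$, so $\varepsilon=0$ for small $\delta$. Hence $E$ is null. By (8) and the covering principle, almost every capture has a single steady defender $k$.

*Step 3: the file is exact.* A datum with $S=\{k\}$ is aligned, and $\alpha_j=G_{jk}/G_{kk}\le1$. The vector
$$\varphi=\mathbf v-\nu'\mathbf 1-(v_k-\nu')\alpha$$
satisfies $\varphi_k=0$ and $(W\varphi)_j\ge0$ for $j\ne k$. The maximum principle in Appendix A gives $\varphi\ge0$. Whenever $\alpha_j<1$, (5) now yields
$$v_j\ge\alpha_jv_k+(1-\alpha_j)\nu'>|p_j-u_*|.$$
The datum is therefore not resonant, and Lemma 3 proves item 1.

*Step 4: the capture is not head-on.* Let $\sigma$ be head-on with $S=\{k\}$, and fix a rational $t_0$. Let $E\subset\mathbb R^2$ be the set of values $\xi_k(t_0)$, with free set $\{k\}$, from which the solution $\delta$-follows $\sigma$.

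By Lemma 4, $t^*$ is bi-Lipschitz on each slice of $E$ parallel to $c$. By Lemma 5 with $h_0=\zeta_k(t_0)$, it is injective on $E$. As in Step 3 of Theorem 1, $E$ is null. Now (8) and the covering principle prove item 2.

*Step 5: there is no early contact.* Suppose that $\xi_i(t)=0$ for some $t<t^*$, and put $F=F(t)$. The free set is constant on $[t,t_1]$ for some rational $t_1>t$.

Row $i$ of $G_{\cdot F}M_F$ is nonzero. Hence $\xi_F(t)$ lies in a subspace $H\subset(\mathbb R^2)^F$ of codimension two, which depends only on $i$ and $F$. The map $(t,\xi_F(t))\mapsto\xi_F(t_1)$ is Lipschitz, by Lemma 1(1) and the bounds on the speeds. Since $[0,t_1]\times H$ has dimension $2|F|-1$, its image is null. Item 3 follows from (8). ∎

**Remark 1.** The definition of $t^*$ would allow one defender to reach the intruder early and wait for the others. Item 3 shows that, with balanced speeds and generic initial positions, the first contacts really are simultaneous.

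**Remark 2.** Both theorems concern open-loop intruders and point capture, and neither bounds how early the file forms. Theorem 2 permits an exactly constant intruder speed. The perturbation in Theorem 1 varies that speed slightly.

### A. A Necessary and Sufficient Speed Condition

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$\mathbb P(t^*<\infty)=\begin{cases}1,&v_{\min}>\bar\nu,\\0,&v_{\min}<\underline\nu.\end{cases}$$

*Proof.* The first case is Lemma 1(3). In a single-file tail chase, Lemma 2 gives
$$v_j\ge|p_j-u_*|=\rho_j+|u_*|>\underline\nu$$
for every $j$. Theorem 1 then gives the second case. ∎

It is clear that an intruder can outrun a slower defender if it knows where that defender is. Corollary 1 shows that it needs no such knowledge. If even one defender is slower, an intruder that flies along its nominal route with arbitrarily small diffuse jitter is almost surely never captured. No choice of symmetric weights, sensors, starting positions or speeds of the other defenders changes this.

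## V. Examples

### A. Exceptional and Generic Captures on the Complete Graph

Take the homogeneous network of [1], in which the graph is complete, all defenders sense the intruder, and all weights and speeds equal one. Then
$$W=(N+1)I_N-\mathbf 1\mathbf 1^{\mathsf T},\qquad G=\frac{I_N+\mathbf 1\mathbf 1^{\mathsf T}}{N+1}.$$
Let $u$ be constant, and choose unit vectors $c_i$ with $\sum_ic_i=u$. Then
$$\xi_i(t)=(t^*-t)(c_i+u)$$
solves (1) until capture, because $y_i=(N+1)(t^*-t)c_i$.

For $N=4$ and $u=(0.1,0)$, take $c_{1,2}=(0.55,\pm\sqrt{1-0.55^2})$ and $c_{3,4}=(-1/2,\pm\sqrt3/2)$. The intruder stays strictly inside the defenders' convex hull until capture. For $1<|u|\le N$, the same construction gives captures by slower defenders. The exceptional sets in our results therefore cannot be dropped.

For $0<|u|<1$ and almost every initial configuration, Theorem 2 gives a different ending. Since $G_{jk}/G_{kk}=1/2$ for $j\ne k$, all defenders but one merge before capture. They then travel at the midpoint between the intruder and the remaining defender.

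### B. Pure Pursuit by a Blind Defender

Let $N=2$, $w_{12}=1$, $b=(1,0)^{\mathsf T}$ and $v_1=v_2=v>\bar\nu$. Then $y_1=2\xi_1-\xi_2$ and $y_2=\xi_2-\xi_1$. Until it vanishes, $|y_1|$ decreases at rate at least $v-\bar\nu$, whereas $|y_2|$ decreases at rate at most $2v$. Defender 1 therefore locks first on the open set
$$2v|y_1(0)|<(v-\bar\nu)|y_2(0)|.$$
From then on, the blind defender is in exact pure pursuit of an intruder it cannot sense.

## VI. Conclusion

We described how consensus-based simultaneous capture ends on symmetric networks against open-loop intruders. Under Assumptions 1 and 2, every capture has a limiting shape. That shape is a single file behind the intruder almost surely for diffuse inputs, and for almost every initial configuration when the speeds are balanced. In these settings the protocol cannot be relied on to surround the intruder at capture.

Three questions remain open: whether a fixed path also generically yields single file when the speeds are unbalanced, whether a directed network can encircle robustly, and which shapes a reactive intruder can force.

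## Appendix

### A. Proof of Lemma 1

The matrix $W$ is positive definite [1, Lemma 1].

1) The tuples $a$ allowed in (1) form the subdifferential, with respect to $\langle\cdot,\cdot\rangle$, of the convex function $\sum_iv_i|(W\xi)_i|$. Such a subgradient equation with locally square-integrable forcing has a unique absolutely continuous solution [16, Ch. III]. Monotonicity gives $\langle\tilde a-a,\zeta\rangle\ge0$, and $\|\mathbf 1(\tilde u-u)\|=\sqrt m\,|\tilde u-u|$. The estimate follows by differentiating $\|\zeta\|^2$.

2) By item 1,
$$|\tilde e_i-e_i|\le\frac{2|\tilde y_i-y_i|}{|y_i|}\le\frac{CD}{K(t_1-t_0)}.$$
Integrate $\dot\zeta_i=-v_i(\tilde e_i-e_i)-(\tilde u-u)$.

3) We have
$$\tfrac12\tfrac d{dt}\|\xi\|^2=-\sum_i(v_i|y_i|+u\cdot y_i)\le-(v_{\min}-\bar\nu)\sum_i|y_i|,$$
and $\sum_i|y_i|\ge\sqrt{\lambda_{\min}(W)}\,\|\xi\|$.

4) A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, which is positive if the matrix is irreducible [18, Ch. 6]. Thus $G$ has positive entries.

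Applying this fact to $W$ with row and column $k$ removed gives the *maximum principle*: if $\varphi_k=0$ and $(W\varphi)_j\ge0$ for $j\ne k$, then $\varphi\ge0$. The choice $\varphi=\mathbf 1-G_{\cdot k}/G_{kk}$ gives $G_{jk}\le G_{kk}$.

The Schur complement formula
$$M_S=W_{SS}-W_{SS^c}(W_{S^cS^c})^{-1}W_{S^cS}$$
shows that $M_S$ has nonpositive off-diagonal entries. It is irreducible because its inverse has positive entries. Finally, if $y$ vanishes outside $S$, then $\xi=G_{\cdot S}y_S$, which gives both identities. ∎

### B. Proof of Lemma 2

Constants in this proof may depend on the solution. Let $z=\xi/s$ and $\tau=-\ln s$, and let a prime denote $d/d\tau$. Since $\xi$ is Lipschitz, $z$ is bounded. Define
$$J(z)=\sum_i\big(v_i|(Wz)_i|+u_*\cdot(Wz)_i\big),\qquad \Phi(z)=J(z)-\tfrac12\|z\|^2 .$$
Then $g=a+\mathbf 1u_*-z$ belongs to $\partial\Phi(z)$. For large $\tau$,
$$z'=-g+r,\qquad r=\mathbf 1(u_*-u),\qquad\|r\|\le Ce^{-\tau}.$$

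The chain rule for convex functions gives $\Phi(z)'=\langle g,z'\rangle$ almost everywhere. For a large constant $C_1$, the function $\Psi=\Phi(z)+C_1e^{-2\tau}$ therefore satisfies
$$\Psi'\le-\tfrac12\big(\|g\|^2+e^{-2\tau}\big).$$
It decreases strictly to a finite limit $\Psi_\infty$, and $\Phi=\Psi_\infty$ at all cluster points of $z$.

The function $\Phi$ is continuous and semialgebraic. By [14, Theorem 3.1], each critical point $z_0$ has a neighborhood in which
$$|\Phi(z)-\Phi(z_0)|^{\vartheta}\le C\|g\|\quad\text{for all }g\in\partial\Phi(z),$$
with some $\vartheta\in[1/2,1)$. The same holds near noncritical points, because $\partial\Phi$ has closed graph. Cover the compact set of cluster points by finitely many such neighborhoods and take the largest exponent. For large $\tau$ we obtain $(\Psi-\Psi_\infty)^\vartheta\le C(\|g\|+e^{-\tau})$. Consequently,
$$-\big((\Psi-\Psi_\infty)^{1-\vartheta}\big)'\ge C^{-1}\big(\|g\|+e^{-\tau}\big).$$
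Thus $\|g\|$ and $\|z'\|$ are integrable. The curve $z$ has finite length and converges to some $p$.

Along a sequence of differentiability times we have $g\to0$, and hence $-\dot\xi\to p$. It follows that $p\in\partial J(p)$. By homogeneity, $J(p)=\|p\|^2$.

Near $t^*$ the input is Lipschitz. Applying Lemma 1(1) to $\xi$ and its small time shifts shows that $\|\dot\xi(t)\|-Ct$ is nonincreasing on the differentiability times. So $\|\dot\xi\|$ has a limit, which must be $\|p\|$. Also,
$$-\langle\dot\xi,z\rangle=J(z)+o(1)\to\|p\|^2 .$$
Therefore $\|\dot\xi+z\|^2\to0$, which means that $a_i\to p_i-u_*$.

Finally, suppose that $p=0$. Then $|u_*|\le v_{\min}$, so $v_{\min}>\bar\nu$ by Assumption 2. Lemma 1(3) now bounds $\|\xi\|/s$ away from zero, a contradiction. ∎

### C. Proof of Lemma 3

Let $P_0=\{j:|p_j-u_*|=v_j\}$, which contains $S$. If $j\notin P_0$, then $|a_j|<v_j$ at almost every time near $t^*$, so $j$ is locked there. If $j\in P_0$, nonresonance and (5) give $p_j=\kappa c$, $v_j=v$ and $a_j\to vc$.

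Let $S\subseteq P\subseteq P_0$. Since $q$ vanishes outside $S$ and $q_P=M_Pp_P=\kappa(M_P\mathbf 1)c$, we have $(M_P\mathbf 1)_j=0$ for $j\in P\setminus S$. On any interval on which all defenders outside $P$ are locked, it follows that
$$\dot y_j=-(M_Pa_P)_j,\qquad j\in P\setminus S.\tag{10}$$

First take $P=P_0$. While $j\in P_0\setminus S$ is free, (10) gives $\frac d{dt}|y_j|\le-v(M_{P_0}\mathbf 1)_j=0$. Locks are therefore permanent near $t^*$, and the free set is eventually constant. From now on let $P$ be this set, and put $M=M_P$ and $Z=P\setminus S$.

Suppose that $Z$ is nonempty. For $j\in Z$, the function $\dot y_j=-v(Me)_j$ is locally Lipschitz and tends to zero. Put $\omega_l=|\dot e_l|$ for $l\in P$, and
$$g_j=|y_j|\dot e_j=\dot y_j-(e_j\cdot\dot y_j)e_j .$$
Where $g_j\ne0$, the unit vector $\hat g_j=\dot e_j/\omega_j$ is orthogonal to $e_j$. Since $M$ has nonpositive off-diagonal entries,
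$$\frac d{dt}|g_j|=\hat g_j\cdot\ddot y_j-(e_j\cdot\dot y_j)\omega_j\le-v(M\omega)_j+o(1)\,\omega_j .$$
The same upper bound holds almost everywhere on $\{g_j=0\}$, where the derivative vanishes and the right side is nonnegative.

Sum these inequalities with the weights $\pi=(M_{ZZ})^{-1}\mathbf 1\ge0$. Near $t^*$ this gives
$$\frac d{dt}\sum_{j\in Z}\pi_j|g_j|\le-\frac v2\sum_{j\in Z}\omega_j+C\sum_{i\in S}\omega_i .$$
The last sum is integrable up to $t^*$, so $\sum_{j\in Z}\omega_j$ is integrable too. Every member of $Z$ is then steady, which contradicts $Z\cap S=\emptyset$. ∎

### D. Proof of Lemma 5

Suppose that $h_0\ne0$. Write $u_*=\nu c$ with $\nu>0$, so that $\kappa=v+\nu$. Put $\gamma=v/\kappa<1$ and $M=M_S$. We show that $\zeta$ decays no faster than $s^{\gamma+C\delta}$, which is incompatible with a common capture time. A prime again denotes the derivative in $\tau=-\ln s$.

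Let $\times$ be the scalar cross product, and let $n$ be the unit vector with $c\times n=1$. Put $d=W\zeta$, which vanishes outside $S$, and $\eta_i=n\cdot\zeta_i$ for $i\in S$. Lemma 4, applied from each time $t\in[t_1,t^*)$, gives $|c\cdot\zeta_i(t)|\le C\delta\|\zeta(t)\|$ for $i\in S$. Hence
$$d_i=(M\eta)_i\,n+O(\delta\|\zeta\|),\qquad \eta^{\mathsf T}M\eta=(1+O(\delta))\|\zeta\|^2.\tag{11}$$

*The common lateral displacement.* Let $\Omega=\sum_i\xi_i\times d_i$. By the symmetry of $W$, we have $\Omega=\sum_i\xi_i\times\tilde y_i$. Using symmetry again, together with $a_i\times y_i=\tilde a_i\times\tilde y_i=0$, we obtain
$$\dot\Omega=-\sum_i(a_i+u)\times\tilde y_i+\sum_i(\tilde a_i+u)\times y_i=-\sum_i(a_i+\tilde a_i+u)\times d_i .$$
For $i\in S$ we have $\xi_i=s(\kappa c+O(\delta))$ and $a_i+\tilde a_i+u=(2v+\nu)c+O(\delta)$. Thus $Y=\Omega/\big(\kappa s\sqrt{\mathbf 1^{\mathsf T}M\mathbf 1}\big)$ satisfies
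$$Y=\frac{\mathbf 1^{\mathsf T}M\eta}{\sqrt{\mathbf 1^{\mathsf T}M\mathbf 1}}+O(\delta\|\zeta\|),\qquad Y'=-\gamma Y+O(\delta\|\zeta\|).\tag{12}$$
Put $\theta=|Y|/\|\zeta\|$. The hypothesis on $h_0$, with (11) and (12), gives $\theta(t_1)=1+O(\delta)$.

*The dissipation.* For $i\in S$, let $r_i=(|y_i|+|\tilde y_i|)/2$. Let $n_i=n+O(\delta)$ be the unit normal to $f_i=(e_i+\tilde e_i)/2$. The identity
$$d_i=r_i(\tilde e_i-e_i)+(|\tilde y_i|-|y_i|)f_i$$
gives $\tilde e_i-e_i=(n_i\cdot d_i)n_i/r_i$. Therefore
$$-\tfrac12(\|\zeta\|^2)'=\sum_{i\in S}\frac{(n_i\cdot d_i)^2}{\beta_i},\qquad 0<\beta_i:=\frac{r_i}{vs}=\frac{(M\mathbf 1)_i}{\gamma}+O(\delta).$$
Apply $x^2/\beta_i\ge2\gamma\eta_ix-\gamma^2\beta_i\eta_i^2$ and (11). With $L=M-\operatorname{diag}(M\mathbf 1)$, this yields
$$-\tfrac12(\|\zeta\|^2)'\ge\gamma\,\eta^{\mathsf T}M\eta+\gamma\,\eta^{\mathsf T}L\eta-C\delta\|\zeta\|^2 .$$
Since $L$ is the Laplacian of a connected graph, there is $\lambda>0$ such that, for all $\eta$,
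$$\eta^{\mathsf T}L\eta\ge\lambda\left(\eta^{\mathsf T}M\eta-\frac{(\mathbf 1^{\mathsf T}M\eta)^2}{\mathbf 1^{\mathsf T}M\mathbf 1}\right).$$
Consequently,
$$(\ln\|\zeta\|)'\le-\gamma-\gamma\lambda(1-\theta^2)+C\delta.\tag{13}$$

*The contradiction.* As long as $\zeta\ne0$ and $\theta\ge1/2$, (12) and (13) give
$$(\ln|Y|)'\ge-\gamma-C\delta,\qquad(\ln\theta)'\ge\gamma\lambda(1-\theta^2)-C\delta .$$
The first inequality prevents $\zeta$ from vanishing before $t^*$. For small $\delta$, the second makes $\theta$ increase whenever it lies in $[1/2,3/4]$. Both inequalities therefore hold up to $t^*$, and $|Y|$ is at least a positive multiple of $s^{\gamma+C\delta}$.

On the other hand, both solutions $\delta$-follow $\sigma$ and have the same capture time, so $|Y|\le C\|\zeta\|\le Cs$. If $\delta$ is small enough that $\gamma+C\delta<1$, these two bounds contradict each other as $s\downarrow0$. ∎
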